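# Equivalent-Kernel Local-EM and Penalized Likelihood: Convergence for Green Kernels, Cycles for Light-Tailed Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Stafford and Brown (2011) proposed that local-EM stands to penalized likelihood as EM stands to likelihood. Their evidence was that locally constant local-EM with an "equivalent kernel" becomes the modified EMS algorithm of Nychka (1990). In this paper we prove the pairing for that iteration when the smoother is a Green kernel. This class contains the Laplace kernel in every dimension and the smoothers given by graph Laplacian penalties. For any censoring regions of positive measure in a bounded map or finite grid, the iterates converge geometrically to the unique penalized maximum likelihood estimate, from every start bounded away from zero and infinity. From a smoothed start the penalized likelihood never decreases, and it is within $O(1/r)$ of its maximum after $r$ steps.

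A restriction on the kernel is necessary. For the Gaussian, Epanechnikov and other light-tailed kernels we construct area-censored data on the line, with disconnected regions, for which the iteration has a periodic orbit. Among the kernels $\exp(-|z/h|^p)$, convergence for all data and all such starts holds if and only if $p\le 1$.

**Keywords:** EMS algorithm; excessive functions; global convergence; interval and area censoring; local likelihood; penalized likelihood

## 1 Introduction

In this paper we study local-EM estimation of a density or intensity from interval- or area-censored data. Each iteration spreads the observations over their censoring regions according to the current estimate and then smooths the result. Fan, Stafford and Brown (2011) single out two unresolved questions about such algorithms: whether they converge, and what they maximize.

They offer an answer to the second. A discretized local-EM algorithm is an EMS algorithm in the sense of Silverman et al. (1990). If its kernel is multiplied by $\{\lambda(x)/\lambda(u)\}^{1/2}$, where $\lambda$ is the current estimate, it becomes the modified EMS algorithm of Nychka (1990). The fixed points of that algorithm are stationary points of a likelihood with a quadratic penalty on $\sqrt\lambda$. A pairing like that of EM and likelihood asks for more, namely that the iteration should climb the criterion and reach its maximum.

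To our knowledge neither property has been established. The convergence analyses of Nychka (1990) and Green (1990) are local. For unmodified EMS, Latham (1995) and Crucinio et al. (2023) prove that fixed points exist, while Braun et al. (2005) and Fan et al. (2011) study convergence at large bandwidths. Global results are available for other algorithms. Eggermont and LaRiccia (1995, 1996) and Eggermont (1999) add nonlinear smoothing steps to obtain monotone algorithms for smoothed likelihoods. One may also solve a penalized M-step at every iteration, as in the proximal method of Modrzyk et al. (2026). Nychka's iteration needs only one linear smoothing per step, but it does not solve the penalized M-step, so these arguments do not apply to it.

We show that the pairing depends on the kernel. It holds at every bandwidth for Green kernels, whose main property is that the smoother stays non-negative when a constant is added to the offset. The proof rests on the fact that the iteration takes geometric means, and so preserves the excessive functions of potential theory. On that cone it is an ascent algorithm. The pairing fails for the Gaussian and for the usual continuous kernels of compact support, where the iteration can cycle forever.

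The paper is organized as follows. In §2 we define the iteration, the criterion and Green kernels. In §3 we prove ascent and global convergence. In §4 we construct periodic orbits, leaving one calculation to the appendix. In §5 we identify Green kernels on grids and in the continuum, and show that the Laplace kernel is the exact threshold in the exponential power family. Limitations are discussed in §6.

## 2 Some preliminaries

### 2.1 The data

Let $\mathcal M$ be a finite grid with counting measure, or a bounded set of positive Lebesgue measure in $\mathbb R^d$. Inner products are those of $L^2(\mathcal M)$, and suprema are essential suprema. A function is *admissible* if it lies between two positive constants.

The data are finitely many counts $N_i>0$ and bounded functions $A_i\ge0$ with $\int A_i>0$. For an intensity $\lambda$ with known offset $\mathcal O$, the log-likelihood is

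$$\sum_i N_i\log\int A_i\lambda-\int\mathcal O\lambda. \tag{1}$$

When $N_i$ events are known only to lie in $S_i$, we take $A_i=1_{S_i}$. The regions may overlap in any way. This covers interval-censored failure times, panel counts and counts on several maps. General $A_i$ also allow for mismeasured locations.

### 2.2 The iteration and its criterion

Write $\theta=\sqrt\lambda$ and

$$\ell(\theta)=\sum_iN_i\log\int A_i\theta^2,\qquad p_i^\theta=\frac{A_i\theta^2}{\int A_i\theta^2},\qquad D_\theta=\sum_i\frac{N_iA_i}{\int A_i\theta^2}.$$

Let $K(x,u)\ge0$ be a symmetric kernel, into which the bandwidth and offsets are absorbed. We also write $K$ for its integral operator. The equivalent-kernel local-EM iteration is

$$\lambda_{r+1}(x)=\sum_iN_i\int\Big\{\frac{\lambda_r(x)}{\lambda_r(u)}\Big\}^{1/2}K(x,u)\,p_i^{\theta_r}(u)\,du,\quad\text{that is,}\quad \theta_{r+1}^2=\theta_r\,K(D_{\theta_r}\theta_r). \tag{2}$$

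On a grid this is the iteration in §4.2 of Fan et al. (2011), with $K=\mathcal K_h\tilde{\mathcal O}^{-1}$ in their notation. With unit offsets it is Nychka's algorithm.

If $K$ is positive definite, put $\mathcal E(\theta)=\|K^{-1/2}\theta\|_2^2$ on the range of $K^{1/2}$, and $\mathcal E=\infty$ elsewhere. The penalized likelihood is

$$\mathcal L(\theta)=\ell(\theta)-\mathcal E(\theta). \tag{3}$$

This is (1) minus the penalty $\langle\theta,R\theta\rangle$, where $R=K^{-1}-\mathcal O$.

Rescaling $\theta_0$ does not change the later iterates. Dividing the counts and all the $\lambda_r$ by $\sum_iN_i$ preserves (2), and expresses differences in $\mathcal L$ per event. Except in §4 we therefore assume $\sum_iN_i=1$.

### 2.3 Green kernels

We call a symmetric kernel a *Green kernel* if it satisfies three conditions.

- **(G1)** $K(x,u)\ge k_0>0$, and $\sup_x\int K(x,u)^q\,du<\infty$ for some $q>1$.
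- **(G2)** $\langle f,Kf\rangle>0$ for every nonzero $f\in L^2$.
- **(G3)** For every $t>0$, the operator $K_t=K(I+tK)^{-1}$ maps non-negative functions to non-negative functions.

The substantive condition is (G3). Since $K_t=(R+\mathcal O+t)^{-1}$, it says that the same penalty still gives a non-negative smoother when the offset is raised by $t$.

We use the standard resolvent approximation from the theory of Dirichlet forms (Fukushima et al. 2011). Let $L_t=t(I-tK_t)=(K+t^{-1}I)^{-1}$. By the spectral theorem, as $t\to\infty$,

$$\langle f,L_tf\rangle\uparrow\mathcal E(f),\qquad L_tKv=tK_tv\to v\ \text{ in }L^2. \tag{4}$$

An admissible $\theta$ is *excessive* if $\mathcal E(\theta)<\infty$ and $L_t\theta\ge0$ for all $t>0$. Every smoothed function $Kv$, with $v\ge0$ bounded and nonzero, is excessive by (G1), (G3) and (4).

## 3 Local-EM and penalized likelihood

**Theorem 3.1.** *Let $K$ be a Green kernel. For all data as in §2.1:*

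**A.** *The iteration (2) has exactly one admissible fixed point $\hat\theta=\hat\lambda^{1/2}$. It is the unique non-negative maximizer of $\mathcal L$.*

**B.** *If $\theta_0$ is excessive, then $\mathcal L(\theta_{r+1})\ge\mathcal L(\theta_r)$ for all $r$. With $\theta_0$ scaled so that $\mathcal E(\theta_0)=1$,*

$$\mathcal L(\hat\theta)-\mathcal L(\theta_r)\le\frac1r\,\log\sup_{\mathcal M}\frac{\hat\lambda}{\lambda_0},\qquad r\ge1.$$

**C.** *For every admissible $\theta_0$ there are $C<\infty$ and $\gamma<1$ such that $\|\lambda_r-\hat\lambda\|_\infty\le C\gamma^r$ for all $r$.*

The proof uses four lemmas. The first is the main step: it controls the penalty at a geometric mean.

**Lemma 3.1.** *Let $\theta$ be excessive, and let $\xi=Kv$ with $v\ge0$ bounded and nonzero. Then $\theta_+=\sqrt{\theta\xi}$ is excessive, and*

$$0\le4\Big\{\mathcal E(\theta_+)-\int v\theta\Big\}\le\int v\theta\log\frac\xi\theta+\mathcal E(\theta)-\int v\theta. \tag{5}$$

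*Proof.* Put $U=tK_t$ and $\rho=\xi/\theta$. We claim that

$$0\le4\{\langle\theta,U\xi\rangle-\langle\theta_+,U\theta_+\rangle\}\le\langle\xi\log\rho,U\theta\rangle-\langle\theta\log\rho,U\xi\rangle \tag{6}$$

for any two admissible functions $\theta,\xi$. By uniform approximation we may assume that both are constant on the cells $B_j$ of a finite partition. The numbers $u_{jk}=\langle1_{B_j},U1_{B_k}\rangle$ are symmetric and non-negative. With $a=\xi_j\theta_k$ and $b=\theta_j\xi_k$, the middle and right members of (6) are

$$\tfrac12\sum_{j,k}u_{jk}\,4(\sqrt a-\sqrt b)^2\qquad\text{and}\qquad\tfrac12\sum_{j,k}u_{jk}\,(a-b)\log(a/b).$$

Cauchy–Schwarz applied to $\int_b^as^{-1/2}ds$ gives $4(\sqrt a-\sqrt b)^2\le(a-b)\log(a/b)$, which proves (6). This scalar inequality is familiar from the theory of logarithmic Sobolev inequalities (Diaconis and Saloff-Coste 1996).

Multiply (6) by $t$ and use $L_t=t(I-U)$. The terms involving $I$ cancel, leaving

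$$0\le4\{\langle\theta_+,L_t\theta_+\rangle-\langle\theta,L_t\xi\rangle\}\le\langle\theta\log\rho,L_t\xi\rangle-\langle\xi\log\rho,L_t\theta\rangle.$$

Now $\xi\log\rho\ge\xi-\theta$ and $L_t\theta\ge0$. The right member is therefore at most

$$\langle\theta\log\rho,L_t\xi\rangle+\langle\theta,L_t\theta\rangle-\langle\theta,L_t\xi\rangle.$$

Letting $t\to\infty$ and using (4) gives (5). In particular $\mathcal E(\theta_+)<\infty$.

Finally, for every rational $c>0$,

$$2U\theta_+\le cU\theta+c^{-1}U\xi\le c\theta+c^{-1}\xi.$$

The infimum over $c$ gives $U\theta_+\le\theta_+$, so $L_t\theta_+\ge0$. ∎

**Lemma 3.2.** *Part A holds. Moreover, with $\Delta(\theta)=\mathcal L(\hat\theta)-\mathcal L(\theta)$, there is a $C$ such that $\|\theta-\hat\theta\|_2^2\le C\Delta(\theta)$ for all $\theta\ge0$.*

*Proof.* Split the kernel as $K=\min(K,n)+K'$. By (G1) and Schur's test, $K'$ has norm $O(n^{1-q})$ on both $L^2$ and $L^\infty$. Hence $K$ is compact on $L^2$. Also, if $D$ is bounded and $f=K(Df)\in L^2$, then $f$ is bounded. Indeed $(I-K'D)f$ is bounded, and for large $n$ the inverse of $I-K'D$ is a Neumann series that converges in both spaces.

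The function $z\mapsto\ell(K^{1/2}z)-\|z\|_2^2$ is weakly upper semicontinuous on bounded sets, is finite somewhere, and tends to $-\infty$ as $\|z\|_2\to\infty$. So $\mathcal L$ has a maximizer $\hat\theta$. By (G3) and (4) we have $\mathcal E(|f|)\le\mathcal E(f)$, so we may take $\hat\theta\ge0$. Writing $\hat D=D_{\hat\theta}$, stationarity gives

$$\hat\theta=K(\hat D\hat\theta),\qquad\mathcal E(\hat\theta)=\int\hat D\hat\theta^2=1.$$

Thus $\hat\theta$ is bounded and is at least $k_0\int\hat D\hat\theta>0$. It is an admissible fixed point.

Now let $\hat\theta$ be any admissible fixed point. Put

$$\hat m=\hat D\hat\theta^2,\qquad B=K^{1/2}\hat DK^{1/2},\qquad q_i=\int A_i\theta^2\Big/\int A_i\hat\theta^2.$$

Here $\hat m$ is a probability density. For $\theta=K^{1/2}z$ we have $\langle z,Bz\rangle=\sum_iN_iq_i$, and so

$$\Delta(\theta)=\sum_iN_i(q_i-1-\log q_i)+\langle z,(I-B)z\rangle. \tag{7}$$

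The operator $B$ is compact and positive semidefinite, and it fixes the unit vector $\hat z=K^{-1/2}\hat\theta$. Suppose $Bz=\nu z$ with $\nu>0$. Then $g=K^{1/2}z/\hat\theta$ is bounded, and $Pg=\nu g$ for the Markov kernel

$$P(x,u)=\frac{K(x,u)\hat D(u)\hat\theta(u)}{\hat\theta(x)}\ge c\,\hat m(u),\qquad c=\frac{k_0}{\sup\hat\theta^2}.$$

This minorization implies that $P$ multiplies oscillations by at most $1-c$. Hence either $g$ is constant or $\nu\le1-c$.

Return to a general $z$ and put $a=\langle z,\hat z\rangle=\int\hat D\hat\theta\theta$. Since $s-1-\log s\ge(\sqrt s-1)^2$, (7) gives

$$\Delta(\theta)\ge N_1(\sqrt{q_1}-1)^2+c\|z-a\hat z\|_2^2.$$

Therefore $\|\theta-a\hat\theta\|_2^2\le C\Delta(\theta)$. If $\theta\ge0$ then $a\ge0$, and the triangle inequality in $L^2(A_1)$ gives $|\sqrt{q_1}-a|\le C\|\theta-a\hat\theta\|_2$. It follows that $(a-1)^2\le C\Delta(\theta)$. This proves the stated bound, and the bound implies both uniqueness claims. ∎

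The next lemma adapts the usual Kullback–Leibler argument for EM (Csiszár and Tusnády 1984; Vardi et al. 1985). For admissible $\theta$, define

$$H(\theta)=\sum_iN_i\,\mathrm{KL}\big(p_i^{\hat\theta}\,\|\,p_i^\theta\big)=\int\hat m\log\frac{\hat\lambda}{\lambda}+\ell(\theta)-\ell(\hat\theta)\ \ge0. \tag{8}$$

**Lemma 3.3.** *From any admissible start, $\ell(\hat\theta)-\ell(\theta_{r+1})\le H(\theta_r)-H(\theta_{r+1})$.*

*Proof.* Let

$$\pi(i,u\mid x)=\frac{N_iA_i(u)\hat\theta(u)K(x,u)}{\hat\theta(x)\int A_i\hat\lambda}.$$

The fixed point equation shows that this is a probability density in $(i,u)$. Together with the symmetry of $K$, it also gives $\int\hat m(x)\pi(i,u\mid x)\,dx=N_ip_i^{\hat\theta}(u)$.

Put $\xi_r=K(D_{\theta_r}\theta_r)$ and evaluate the $q_i$ at $\theta_r$. Then $\xi_r(x)/\hat\theta(x)$ is the mean of $\theta_r(u)/\{q_i\hat\theta(u)\}$ under $\pi(\cdot\mid x)$. By Jensen's inequality,

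$$\int\hat m\log\frac{\xi_r}{\hat\theta}\ge\int\hat m\log\frac{\theta_r}{\hat\theta}-\ell(\theta_r)+\ell(\hat\theta).$$

Add $\int\hat m\log(\theta_r/\hat\theta)$ to both sides to get $\int\hat m\log(\hat\lambda/\lambda_{r+1})\le H(\theta_r)$. Now apply (8) at $\theta_{r+1}$. ∎

**Lemma 3.4.** *From any admissible start, all the $\theta_r$ lie between two fixed positive constants.*

*Proof.* Write $\omega(f)=\sup f/\inf f$. By (G1) and Hölder's inequality,

$$k_0\|A_i\theta\|_1\le K(A_i\theta)\le C\|A_i\theta\|_\infty^{1/q}\|A_i\theta\|_1^{1-1/q}.$$

So $\omega(K(A_i\theta))\le C\omega(\theta)^{1/q}$, and the positive combination $K(D_\theta\theta)$ obeys the same bound. Hence $\omega(\theta_{r+1})\le C\omega(\theta_r)^{(1+1/q)/2}$. The exponent is less than one, so $\omega(\theta_r)$ is bounded. Finally, (2) gives $k_0\,\omega(\theta_r)^{-2}\le\lambda_{r+1}\le C\omega(\theta_r)^2$. ∎

**Proof of Theorem 3.1:** It remains to prove B and C. Put $v_r=D_{\theta_r}\theta_r$ and $\xi_r=Kv_r$. Then $\int v_r\theta_r=1$ and $\xi_r/\theta_r=\lambda_{r+1}/\lambda_r$. Jensen's inequality gives

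$$\ell(\theta_{r+1})-\ell(\theta_r)=\sum_iN_i\log\int p_i^{\theta_r}\frac{\xi_r}{\theta_r}\ge\int v_r\theta_r\log\frac{\xi_r}{\theta_r}. \tag{9}$$

*Part B.* By Lemma 3.1 every $\theta_r$ is excessive. Combining (5) and (9) gives

$$\mathcal L(\theta_{r+1})-\mathcal L(\theta_r)\ge3\{\mathcal E(\theta_{r+1})-1\}\ge0. \tag{10}$$

Let $V=H+\Delta/3$. Since $\Delta(\theta)=\{\ell(\hat\theta)-\ell(\theta)\}+\{\mathcal E(\theta)-1\}$, Lemma 3.3 and (10) yield

$$\Delta(\theta_{r+1})\le V(\theta_r)-V(\theta_{r+1}). \tag{11}$$

Sum this inequality and use the monotonicity of $\Delta(\theta_r)$. When $\mathcal E(\theta_0)=1$, the result is

$$r\Delta(\theta_r)\le V(\theta_0)\le H(\theta_0)+\Delta(\theta_0)=\int\hat m\log(\hat\lambda/\lambda_0).$$

This proves B.

*Part C.* A general start may have $\mathcal E(\theta_r)=\infty$ for every $r$, so we follow an excessive sequence that stays close to $\theta_r$. Let $\eta_0=K1$ and $\eta_{r+1}=\sqrt{\eta_r\xi_r}$. These functions are excessive by Lemma 3.1, and

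$$\log(\eta_r/\theta_r)=2^{-r}\log(\eta_0/\theta_0).$$

By Lemma 3.4, replacing $\theta_r$ by $\eta_r$ changes each of $\ell(\theta_r)$, $H(\theta_r)$, $\int v_r\theta_r$ and $\int v_r\theta_r\log(\xi_r/\theta_r)$ by $O(2^{-r})$. Apply (5) to the pair $(\eta_r,v_r)$, and use (9) and Lemma 3.3 as before. In place of (11) we obtain

$$\Delta(\eta_{r+1})\le V(\eta_r)-V(\eta_{r+1})+C2^{-r}.$$

Kullback–Leibler divergence is at most chi-squared divergence. Lemmas 3.4 and 3.2 therefore give

$$H(\eta_r)\le C\|\eta_r-\hat\theta\|_2^2\le C'\Delta(\eta_r).$$

Hence $(1+c)V(\eta_{r+1})\le V(\eta_r)+C2^{-r}$ for some $c>0$, and $V(\eta_r)\to0$ geometrically.

It follows that $\theta_r\to\hat\theta$ and $v_r\to\hat D\hat\theta$ geometrically in $L^2$. These sequences are uniformly bounded, so the convergence is also geometric in $L^{q/(q-1)}$. By (G1), $\xi_r\to\hat\theta$ geometrically in $L^\infty$. The identity

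$$\log(\theta_{r+1}/\hat\theta)=\tfrac12\log(\theta_r/\hat\theta)+\tfrac12\log(\xi_r/\hat\theta)$$

now gives C. ∎

**Remark:** The argument from (7) onwards in Lemma 3.2 uses only (G1) and (G2). So for the Gaussian kernel too there is at most one admissible fixed point, and any such point is the global maximizer. The failure in the next section is not caused by competing fixed points.

## 4 Light tails and the failure of convergence

We now take $K(x,u)=k(x-u)$ on the line. Suppose $k$ is even and continuous, decreases strictly to zero on $[0,z_0)$ for some $z_0\le\infty$, and vanishes beyond $z_0$. We call $k$ *light-tailed* if, as $z\uparrow z_0$,

$$\frac{k(z+\delta)}{k(z)}\to0\ \text{ for each }\delta>0,\qquad\frac{\log k(z/2)}{\log k(z)}\to\sigma<\frac12. \tag{12}$$

The triangular, Epanechnikov, biweight and tricube kernels are light-tailed, with $\sigma=0$. So is $\exp(-|z/h|^p)$ for $p>1$, with $\sigma=2^{-p}$. The bandwidth plays no part in the definition. Multiplying $k$ by a constant only rescales the iterates, so we take $k(0)=1$.

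**Theorem 4.1.** *Let $k$ be light-tailed and let $\Gamma>1$. There exist*

- *finitely many disjoint regions $S_i\subset\mathbb R$, each a finite union of bounded intervals,*
- *positive integer counts $N_i$, and*
- *an admissible start on $\mathcal M=\bigcup_iS_i$,*

*such that the sequence (2) is periodic and*

$$\max_r\int_{S_1}\lambda_r\ \ge\ \Gamma\,\min_r\int_{S_1}\lambda_r.$$

The plan is to prescribe periodic values for the weights $D_{\theta_r}$, and then build regions that reproduce them. The regions are assembled from small clusters of sites.

Fix a period $T$, a schedule $y:\mathbb Z_T\to\mathbb R$ and a number $\kappa>0$. A *cluster* consists of sites $x=1,2,\dots$ at positions $z_1<z_2<\cdots$. Each site has a shift $\tau_x\in\mathbb Z_T$ and a cost $\beta_x>0$. Put $e_x(r)=y(r+\tau_x)-\beta_x$ and $k_{xu}=k(z_x-z_u)$, and consider the forced recursion

$$\lambda_x(r+1)=\sqrt{\lambda_x(r)}\,\Big\{\sum_uk_{xu}e^{\kappa e_u(r)}\sqrt{\lambda_u(r)}+s\,1_{\{x=1\}}\Big\}. \tag{13}$$

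We call $e^{\kappa e_x(r)}\lambda_x(r)$ the *mass* of site $x$ at time $r$. If $\lambda$ solves (13) with forcing $1$, then $s^2\lambda$ solves it with forcing $s$.

The following proposition says that a cluster can deliver nearly all of its mass at any chosen phase of the schedule. It is proved in the appendix.

**Proposition 4.1.** *If $k$ is light-tailed, there are $T\ge2$ and a nonconstant schedule $y$ with the following property. For each $j\in\mathbb Z_T$ and all large $\kappa$, there are a cluster of at most three sites and a positive $T$-periodic solution of (13) with $s=1$ such that:*

**A.** *One marked site has shift $j-1$.*

**B.** *As $\kappa\to\infty$, the mass of the marked site at time $1$, divided by the total mass over all sites and one period, tends to one.*

**Proof of Theorem 4.1:** We build regions $S_i$, $i\in\mathbb Z_T$, each with count one, together with some auxiliary regions. For a small $\varepsilon$, we want $D_{\theta_r}=\varepsilon^{-1}e^{\kappa y(r+i)}$ on $S_i$. This means

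$$\varepsilon^{-1}e^{\kappa y(r+i)}\int_{S_i}\lambda_r=1\qquad\text{for all }(i,r)\in\mathbb Z_T^2. \tag{14}$$

*Step 1: balancing the masses.* For each $\alpha=(i,r)\in\mathbb Z_T^2$, take a copy of the cluster for $j=i+r$ and delay it by $r-1$ steps. This subtracts $r-1$ from all its shifts. Its marked site now has shift $i$ and peaks at time $r$.

Let $W_{(i,r),\alpha}$ be the total mass at time $r$ of the sites of copy $\alpha$ that have shift $i$. When each column of $W$ is divided by its diagonal entry, the result tends to the identity as $\kappa\to\infty$. Fix $\kappa$ so large that $W$ is invertible, that $w^0=W^{-1}\mathbf 1$ is positive, and that $e^{\kappa(\max y-\min y)}\ge\Gamma$. Below, $w=(s_\alpha^2)$ ranges over a small closed ball about $w^0$.

*Step 2: the regions.* Let $n$ be a large integer. Replace each site by an interval of length $\varepsilon e^{-\kappa\beta_x}$ at its position. Let $S_i$ be the union of the intervals with shift $i$.

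To each copy $\alpha$ add an *anchor*, an interval of length $\varepsilon$ that forms a region by itself and has count $n$. Place it at distance $\rho_\alpha$ to the left of site 1, where $\sqrt n\,k(\rho_\alpha)=s_\alpha$. This distance is continuous in $w$. By (12), $\sqrt n$ times the kernel between the anchor and any other site of its copy tends to zero as $n\to\infty$.

Place the copies so far apart that $\sqrt n$ times the kernel between different copies also tends to zero. Choose $\varepsilon=\varepsilon_n$ so small that the intervals are disjoint and

$$\sqrt n\sup_{|z-z'|\le2\varepsilon}|k(z)-k(z')|\to0.$$

All these limits are uniform in $w$.

*Step 3: an iteration with prescribed weights.* Run (2) with $D_{\theta_r}$ replaced by $\varepsilon^{-1}e^{\kappa y(r+i)}$ on each $S_i$, and left unchanged on the anchors. Rescale every interval to $[0,1]$, write $\theta=\sqrt n\,\vartheta_\alpha$ on anchor $\alpha$, and let a bar denote the average over an interval. As $n\to\infty$, the rescaled kernel coefficients converge uniformly to those of the system

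$$\theta_{x,+}^2=\theta_x\Big\{\sum_{u\in\alpha}k_{xu}e^{\kappa e_u(r)}\overline{\theta_u}+1_{\{x=1\}}\,s_\alpha\frac{\overline{\vartheta_\alpha}}{\overline{\vartheta_\alpha^2}}\Big\},\qquad\vartheta_{\alpha,+}^2=\vartheta_\alpha\frac{\overline{\vartheta_\alpha}}{\overline{\vartheta_\alpha^2}}. \tag{15}$$

This system has the periodic solution $\vartheta_\alpha=1$, $\theta_x^2=s_\alpha^2\lambda_x(r)$.

Use the logarithms of these functions as coordinates in a finite product of copies of $C[0,1]$. The derivative of (15) along the periodic solution is block triangular.

- On an anchor it is $\phi\mapsto(\phi-\bar\phi)/2$, which has spectral radius $1/2$.
- On a cluster it is $\phi_x\mapsto\{\phi_x+\sum_uP_{xu}(r)\bar\phi_u\}/2$. Here every $P_{xu}(r)$ is positive, the row sums are at most one, and the first row sum is less than one. Any product of two or more of these maps has norm less than one.

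Thus the derivative of the $T$-step map has spectral radius less than one. Near the solution, that map and its derivative are jointly continuous in the state, in $w$, and in $n\in\mathbb N\cup\{\infty\}$. Apply the implicit function theorem with a continuous parameter, shrinking the ball if necessary. For all large $n$ it gives a $T$-periodic solution that is continuous in $w$ and converges to the solution of (15), uniformly in $w$.

*Step 4: self-consistency.* Let $\Psi_n(w)$ be the vector of left sides of (14) for this solution. It is continuous and converges uniformly to $Ww$. For large $n$, the map

$$w\mapsto w-W^{-1}\{\Psi_n(w)-\mathbf 1\}=w^0-W^{-1}\{\Psi_n(w)-Ww\}$$

sends the ball into itself. By Brouwer's theorem it has a fixed point, and there (14) holds. The prescribed weights are then the true ones, so the solution is an orbit of (2). Finally, (14) shows that $\int_{S_1}\lambda_r$ varies by the factor $e^{\kappa(\max y-\min y)}\ge\Gamma$. ∎

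## 5 Examples

### 5.1 Maps and panel counts on a grid

Suppose $\mathcal M$ has $J$ cells, for instance those formed by overlaying several census maps. Let $R$ be a symmetric, positive semidefinite and irreducible penalty matrix. The following is a form of the classical criterion for M-matrices.

**Proposition 5.1.** *The smoother $K=(R+\mathcal O)^{-1}$ has non-negative entries for every positive diagonal offset $\mathcal O$ if and only if $R_{jk}\le0$ for $j\ne k$. In that case each such $K$ is a Green kernel.*

*Proof.* Necessity follows from $(R+tI)^{-1}=t^{-1}I-t^{-2}R+O(t^{-3})$. Conversely, for $t\ge0$ write $R+\mathcal O+tI=cI-B$, with $B$ non-negative and irreducible. The left side is positive definite, so the spectral radius of $B$ is less than $c$. The Neumann series for the inverse then has strictly positive entries. ∎

So if a penalty of this kind gives a non-negative smoother for every population map, the iteration converges for every population map and every data set.

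**Corollary 5.1.** *Let $\theta^TR\theta=\sum_{j<k}w_{jk}(\theta_j-\theta_k)^2$, where the weights $w_{jk}\ge0$ define a connected graph, and let the offsets be positive. From a constant start the penalized likelihood never decreases, and per event*

$$\mathcal L(\hat\theta)-\mathcal L(\theta_r)\le\frac1r\log\frac{\sum_j\mathcal O_j}{\min_j\mathcal O_j}.$$

*Proof.* Since $R1=0$, the smoother maps the vector of offsets to $1$. Hence constants are excessive. Take $\lambda_0=1/\sum_j\mathcal O_j$ in Theorem 3.1B, and use $\sum_j\mathcal O_j\hat\lambda_j\le\mathcal E(\hat\theta)=1$. ∎

For equal offsets the bound is $(\log J)/r$, whatever the data and the amount of smoothing. This is the bound that Zhao (2021) proves for unpenalized EM, with the same constant.

### 5.2 Multivariate censored data

Let $G$ be convolution on $L^2(\mathbb R^d)$ with an even, non-negative, integrable kernel, and suppose $G$ satisfies (G2) and (G3). Then so does its restriction $K$ to $\mathcal M$. Only (G3) needs an argument.

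Let $\Pi$ denote multiplication by $1_{\mathcal M}$, and let $v\ge0$ be supported on $\mathcal M$. Since $\|tG_t\|<1$, the series

$$f=\sum_{j\ge0}\{tG_t(I-\Pi)\}^jG_tv$$

converges to a non-negative function. It satisfies $f=G_t\{v+t(I-\Pi)f\}$, which is equivalent to $f+tG\Pi f=Gv$. Hence $K_tv=\Pi f\ge0$.

Now take the multivariate Laplace kernel

$$k(z)=\int_0^\infty e^{-s}\varphi_{2s\Sigma}(z)\,ds,$$

where $\varphi_\Sigma$ is the centred normal density with nonsingular covariance $\Sigma$.

- Its Fourier transform is $(1+\omega^T\Sigma\omega)^{-1}$, which gives (G2).
- The kernel of $G_t$ has $e^{-(1+t)s}$ in place of $e^{-s}$, which gives (G3).
- It is bounded below on bounded sets. Since $\|\varphi_{2s\Sigma}\|_q=Cs^{-d(1-1/q)/2}$, it lies in $L^q$ for $q$ close to one. This gives (G1).

Here $\mathcal E(\theta)$ is the least value of $\int(f^2+\nabla f^T\Sigma\nabla f)$ over extensions $f$ of $\theta$ to $\mathbb R^d$. The gradient term is the roughness penalty of Good and Gaskins (1971).

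For bivariate interval-censored data, Fan et al. (2011, §5.1.2) observed numerically that the EMS limit depends on the orientation of the kernel but not on the start, although the unpenalized maximizer is not unique. For iteration (2) with the Laplace kernel, Theorem 3.1 proves independence of the start for every $\Sigma$, in every dimension.

### 5.3 Exponential power kernels

**Corollary 5.2.** *Fix $h,p>0$ and let $k(z)\propto\exp(-|z/h|^p)$. The iteration (2) converges uniformly for every bounded $\mathcal M\subset\mathbb R$, all data as in §2.1 and every admissible start if and only if $p\le1$.*

*Proof.* For $p>1$ apply Theorem 4.1.

For $p\le1$ the kernel is completely monotone on $(0,\infty)$, so $k(z)=\int e^{-s|z|}\nu(ds)$ for a positive measure $\nu$. Its Fourier transform is $g(\omega^2)$, where

$$g(y)=\int\frac{2s}{s^2+y}\,\nu(ds)>0.$$

This gives (G2), and (G1) is clear.

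The function $g$ is a Stieltjes function, meaning one of the form $a/y+b+\int(y+s)^{-1}\mu(ds)$ with $a,b,\mu\ge0$. A nonzero function is Stieltjes exactly when its reciprocal is a complete Bernstein function (Schilling et al. 2012, Theorem 7.3). The latter class is closed under adding positive constants. Hence $g/(1+tg)=(1/g+t)^{-1}$ is Stieltjes.

This function is bounded and vanishes at infinity, so its $a$ and $b$ are zero. The kernel of $G_t$ is therefore a positive mixture of Laplace kernels. By §5.2 the restriction to $\mathcal M$ is a Green kernel, and Theorem 3.1 applies. ∎

## 6 Discussion

In uncensored density estimation the shape of the kernel matters little. For equivalent-kernel local-EM it determines whether convergence can be guaranteed. With a Green kernel, the pairing proposed by Fan et al. (2011) holds in the same sense as the pairing of EM and likelihood, and convergence is geometric as well. With a light-tailed kernel there are data for which no real-valued criterion increases strictly at every non-stationary step, since such a criterion would exclude a periodic orbit.

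Our results concern the locally constant iteration (2) with a symmetric kernel. They make no claim about unmodified EMS or about local polynomials of higher degree. In the continuum they exclude exactly observed points, although these are covered on a grid. The constants in Theorem 3.1C may depend on the data, the kernel and the start.

The cycles of Theorem 4.1 use disconnected regions and specially chosen starts. We have not shown that they attract nearby orbits, or that they can occur when every region is a single interval. Finally, Green kernels and light-tailed kernels together cover the exponential power family, but not all kernels.

## A Appendix

### A.1 Proof of Proposition 4.1

The main cluster has three sites. The outer two peak one step apart, and the middle site receives both pulses and overshoots. This requires the outer sites to be much more weakly coupled directly than through the middle site, which is what $\sigma<1/2$ provides.

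**The schedule.** Choose an integer $a$ such that $b=(1-2\sigma)a\ge4$, and put $Y=2a+2$. Let $Q$ be a large integer, depending only on $a$. Divide the phases $1,\dots,T$ into consecutive blocks, called levels $0,1,\dots,Y$, with lengths

$$T_Y=Q,\qquad T_l=20YQ\,(T_{l+1}+\dots+T_Y)\quad(l<Y). \tag{A1}$$

Set $y=l$ on level $l$, except that $y(j)=1/j$ for $1\le j\le Q$. The phase of site $x$ at time $r$ is $r+\tau_x$ modulo $T$.

**The clusters.** For $j\le Q$, take one site, with $\tau_1=j-1$ and $\beta_1=1/(j+\frac12)$.

For $j>Q$, take three sites at $0,z/2,z$, where $k(z)=e^{-\kappa a}$. Mark site 2, and set

$$e_1(r)=y(r+1)-\tfrac32,\qquad e_2(r)=y(r+j-1)-y(j)-2,\qquad e_3(r)=y(r)-2.$$

In both cases $e^*(r)=\max_xe_x(r)$ is at least $-3/2$, and its sum over a period is negative. For one site this holds because (A1) gives $\sum y\le T/(10Q)$, while $\beta_1\ge1/(2Q)$. For three sites, $e^*\le-1/2$ except at no more than $3\sum_{l\ge2}T_l$ times, and at those times $e^*\le Y$.

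**The limit of large $\kappa$.** Put $f_x=\kappa^{-1}\log\lambda_x$ and $f^*=\max_xf_x$. Up to an error that tends to zero uniformly as $\kappa\to\infty$, recursion (13) with $s=1$ reads

$$f_x(r+1)=\tfrac12f_x(r)+\max_u\{\tfrac12f_u(r)+e_u(r)-d_{xu}\}. \tag{A2}$$

For $x=1$ the maximum also includes the value $0$, which comes from the forcing. The matrix $d$ is symmetric, with $d_{xx}=0$, $d_{12}=d_{23}=\sigma a$ and $d_{13}=a$. From (A2) and $e^*\ge-3/2$ we obtain

$$f_x(r+1)\ge f_x(r)+e_x(r),\qquad f^*(r+1)\le\max\{f^*(r)+e^*(r),\tfrac32\}. \tag{A3}$$

For large $\kappa$, the exact recursion preserves the joint constraints $f_1\ge0$ and $f_x\ge-2a-4$. By (A3) and $\sum e^*<0$, its $T$-step map also preserves a sufficiently large upper bound on $f^*$, independent of $\kappa$. Brouwer's theorem therefore gives periodic solutions that are bounded uniformly in $\kappa$.

Every limit point of these solutions is a periodic solution of (A2) with $f_1\ge0$. The masses are $e^{\kappa\mu_x(r)}$, where $\mu_x=f_x+e_x$. So it suffices to prove the following.

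**Claim.** *For every periodic solution of (A2) with $f_1\ge0$, the maximum of $\mu_x(r)$ is attained only at the marked site and $r\equiv1$.*

**One site.** Here $f(r+1)=\max\{\mu(r),f(r)/2\}$. Since $f\ge0$ and $e$ is sometimes positive, $\max f>0$, and hence $\max f\le\max\mu$. Suppose $\mu$ is maximal at $r$. Then $e(r)=\mu(r)-f(r)\ge0$. Also $\mu(r+1)\ge\mu(r)+e(r+1)$, so $e(r+1)\le0$. The schedule never equals $\beta_1$, and it crosses $\beta_1$ downwards only from phase $j$ to phase $j+1$. Thus $r\equiv1$.

**Three sites.** Below, $C$ depends only on $a$, and $o(1)$ refers to $Q\to\infty$, uniformly in $j$ and in the solution.

Since $f^*\ge0$, the maximum in (A2) is within $C$ of $f^*/2$. Differences between sites are therefore halved at each step, up to a bounded error. By periodicity,

$$|f_x(r)-f_u(r)|\le C. \tag{A4}$$

Put $r_0=T_0+T_1$ and $P=f_1(0)=f_1(T)$. For $r_0\le r<T$ we have $e_1(r)\ge1/2$, and (A3) gives

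$$P\ge\sum_{i=1}^T\big(y(i)-\tfrac32\big)_+\ge Q. \tag{A5}$$

*Step 1: the approach to the peak.* For $1-Q\le r\le-1$, sites 1 and 3 are at level $Y$, and site 2 has a phase between $1$ and $j$. So, with $c=2a+\frac12$,

$$e_1=c,\qquad e_2\le-1,\qquad e_3=c-\tfrac12.$$

The forcing is inactive because $\frac12f_1+e_1>0$.

Put $g_x=f_x-cr$ and $w=\max(g_2,g_3)-g_1$. By (A2), $g_1$ is nondecreasing and

$$w(r+1)\le\max\{w(r)/2,\ w(r)-\tfrac12\}.$$

By (A4), after at most $C$ steps we have $w\le1$, and this persists. From then until time $0$, comparing the three terms in (A2) shows that $g_1$ is constant, and so equal to $P$, and that

$$g_2(r+1)=\tfrac12\{g_2(r)+P\}-\sigma a,$$

$$g_3(r+1)=\max\big[\tfrac12\{g_3(r)+P\}-a,\ g_3(r)-\tfrac12\big].$$

These recursions converge to $P-2\sigma a$ and $P-2a$, uniformly over the starting values allowed by (A4). Hence

$$(f_1,f_2,f_3)(r)=P+cr-(0,2\sigma a,2a)+o(1),\qquad-Q/2\le r\le0.$$

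At time $0$ we have $e_1=-\frac12$, $e_2\le-1$ and $e_3=2a$. Consequently $\mu_x(r)\le P+o(1)$ for all $x$ and all $-Q/2\le r\le0$.

*Step 2: the overshoot.* By (A5) the forcing is inactive at times $0$ and $1$. At time $0$ the term $u=3$ attains the maximum in (A2) for every $x$, and so

$$(f_1,f_2,f_3)(1)=P+(0,b,0)+o(1).$$

Since $(e_1,e_2,e_3)(1)=(-1,-2,-1)$, we get

$$\mu_2(1)=P+b-2+o(1)>P+1,\qquad\mu_1(1),\ \mu_3(1)<P.$$

At time $1$, site 2 has the largest value of both $f_u$ and $\frac12f_u+e_u$. Therefore $f^*(2)=\mu_2(1)$.

*Step 3: the rest of the period.* For $r_0\le r\le T-Q/2$, (A3) gives $f_1(r)\le P-Q/4$. By (A4), $\mu_x(r)<P$ for all $x$.

For $2\le r<r_0$, sites 1 and 3 are at level 0 or 1, so $e^*\le\max(e_2,-\frac12)$. Iterating (A3) from time 2 gives

$$\mu_x(r)\le\max\Big\{\mu_2(1)+\sum_{i=2}^re^*(i),\ \ \tfrac32+\sum_{i=1}^Te_2(i)_+\Big\}.$$

By (A5) and $T_Y=Q$, the second entry is at most

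$$\tfrac32+\sum_i(y(i)-2)_+\le\tfrac32+P-Q/2<P.$$

For the first entry, let $l=y(j)$. In this range $e^*\le-\frac12$ unless site 2 is at level $l+2$ or higher. Before site 2 can reach such a level it passes through the whole of level $l+1$, which contributes at most $-T_{l+1}/2$ to the sum. The higher levels contribute at most $Y\sum_{l'\ge l+2}T_{l'}$, which is less than $T_{l+1}/2$ by (A1). The sum is therefore negative, and $\mu_x(r)<\mu_2(1)$.

Steps 1–3 cover a full period. This proves the Claim, and with it Proposition 4.1. ∎
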